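# An exactly balanced interior-point relaxation: a Fischer–Burmeister function for every proper cone and Newton convergence to a vertex

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interior-point relaxation method of Liu, Dai and Huang moves its barrier parameter $\mu$ toward $\gamma\phi_\mu$, where $\phi_\mu$ is half the squared KKT residual. We ask what the residual becomes when $\mu=\gamma\phi_\mu$ holds exactly. For one complementary pair and $\gamma=1$, it is the Fischer–Burmeister function. The same equation makes sense on every proper cone, and it yields a function with the classical Fischer–Burmeister properties without any Jordan algebra. For monotone problems, the balanced KKT map is a diffeomorphism off the solution set, and it is bi-Lipschitz near a solution if and only if isolated calmness holds there. Under strict feasibility, a damped Newton method for this map is globally convergent. On strictly feasible linear programs, convex quadratic programs and monotone linear complementarity problems, it converges Q-quadratically from every starting point, however degenerate the problem is. For almost every starting point the limit is a vertex of the solution set. This last statement needs a generic scaling condition, which always holds for linear programs.

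## 1 Introduction

Let $K\subset\mathbb R^n$ be a proper cone, that is, closed, convex, pointed and with nonempty interior, and let $K^*$ be its dual. The subject of this paper is the system

$$H(w):=\begin{pmatrix}g(x)-A^T\lambda-s\\ Ax-b\end{pmatrix}=0,\qquad x\in K,\quad s\in K^*,\quad x^Ts=0,\tag{1.1}$$

where $w=(x,\lambda,s)\in\mathbb R^N$, $N=2n+m$, $A\in\mathbb R^{m\times n}$, and $g:\mathbb R^n\to\mathbb R^n$ is monotone. For $g=\nabla f$ it is the KKT system for minimizing a convex function $f$ subject to $Ax=b$, $x\in K$. For $m=0$ it is a complementarity problem.

For $K=\mathbb R^n_+$, the interior-point relaxation methods of Liu and Dai [21] and Liu, Dai and Huang [22] replace the last three conditions of (1.1) by $z-x=0$, where

$$z_j=\tfrac12\Big(\sqrt{(x_j-s_j)^2+4\mu}+x_j-s_j\Big).$$

We set their penalty parameter $\rho$ to one, so that this is the Chen–Harker–Kanzow–Smale smoothing (see [5]). The method of [22] has the merit function $\phi_\mu(w)=\frac12\|H(w)\|^2+\frac12\|z-x\|^2$, and it moves $\mu$ in the direction $\Delta\mu=-\mu+\gamma\phi_\mu(w)$. This update is at rest exactly when

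$$\mu=\gamma\phi_\mu(w).\tag{1.2}$$

Earlier smoothing methods tie the parameter to the residual by inequalities [7] or treat it as an additional unknown [26]. Chua and Li [9] defined the smoothing on general cones by means of a barrier, and Chua and Hien [8] obtained superlinear convergence for definable barriers. Most recently, Dai, Diao, Liu and Zhang [10] used self-concordance to prove polynomial complexity of a smoothing Newton method on symmetric cones.

Another approach has no barrier parameter and uses the Fischer–Burmeister (FB) function $\sqrt{x^2+s^2}-x-s$ of [14]. This function is homogeneous, Lipschitz, semismooth and comparable to the natural residual [32]. Its square has a Lipschitz gradient, and the two partial derivatives of the square have a positive product off the zero set. Extensions to matrix cones and symmetric cones were developed in [16, 28, 33], among many other papers (see [6]). They rest on the Jordan square root. General cones admit smooth merit functions of other types [33], but to our knowledge no counterpart of the FB function is available for them.

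Fast local convergence in both approaches is usually derived from nonsingularity of a generalized Jacobian, which in semidefinite programming amounts to strong regularity [1, 4]. Weaker hypotheses suffice for methods that solve a complementarity subproblem in each iteration [3], and for methods with additional correction or index-identification steps [11, 13, 30]. When the solution is not unique, standard interior-point methods approach the relative interior of the solution set [17]. A vertex is then found by a separate procedure [23] or by perturbing the data [24].

In this paper we regard (1.2) as an equation for $\mu$, solve it, and ask what the residual $\Phi(w)=(H(w),z-x)$ has become. The answer has four parts.

1. For one pair $(x,s)$ and $\gamma=1$, the balanced residual is the FB function. On every proper cone it has the properties listed above, with the same comparison constants as in dimension one when $\gamma$ is suitably normalized. Only semismoothness needs a hypothesis on the barrier (Theorem 2.3).
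2. The map $\Phi$ is a diffeomorphism off the solution set. It is bi-Lipschitz near a solution if and only if isolated calmness holds (Theorems 3.2 and 5.1). No reformulation $(H(w),C(x,s))$ with a complementarity function $C$ has these properties on all monotone problems (Example 5.2).
3. A damped Newton method for $\Phi=0$ is globally convergent under strict feasibility. For definable barriers it is superlinearly convergent under isolated calmness (Theorems 4.2 and 5.3).
4. For $K=\mathbb R^n_+$ and affine $g$, the same method converges Q-quadratically with no regularity assumption. Its limit is the analytic center of a face of the solution set. Under a generic scaling condition, this face is a vertex for almost every starting point (Theorems 6.3 and 6.4).

Section 2 constructs the balanced residual, and Section 3 presents the method. Sections 4 and 5 treat global and local convergence. Section 6 identifies the limit for linear problems, and Section 7 concludes.

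The norm $\|\cdot\|$ is Euclidean, $\mathbf 1$ is the vector of ones, and $\mathcal S$ is the solution set of (1.1). The letter $C$ denotes constants that may change from line to line. Homogeneous always means positively homogeneous of degree one.

## 2 An exactly balanced residual

Let $B$ be a logarithmically homogeneous self-concordant barrier for $K$ with parameter $\nu\ge1$. Every proper cone has one. For $z\in\operatorname{int}K$, put $\|h\|_z=(h^T\nabla^2B(z)h)^{1/2}$. We use three facts from [25, Chapter 2].

- (B1) $\nabla^2B(z)$ is positive definite, $\nabla^2B(z)z=-\nabla B(z)$, and $\|z\|_z^2=\nu$.
- (B2) If $\|h\|_z\le1$, then $z+h\in K$ and $\nabla^2B(z)(z-h)\in K^*$. These are the Dikin inclusions for $B$ and its conjugate.
- (B3) $|D^3B(z)[h,h,h']|\le2\|h\|_z^2\|h'\|_z$.

It is convenient to use $t=\sqrt\mu$ and $u=x-s$. Following [9], for $t>0$ let $z=z(u,t)$ be the minimizer of $t^2B(z)+\frac12\|z-u\|^2$, so that

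$$z+t^2\nabla B(z)=u.\tag{2.1}$$

Let $z(u,0)$ be the projection of $u$ onto $K$. Define

$$y=z-u,\qquad r(x,s,t)=z-x=y-s,$$

and, for $t>0$, $W=t^2\nabla^2B(z)$ and $P=(I+W)^{-1}$. For the orthant with $B(z)=-\sum_j\ln z_j$, the functions $z$ and $y$ are those of [22].

The following lemma collects the estimates we need. Its first-order formulas are known (see [9, 10]).

**Lemma 2.1.**

(1) *The function $z$ is homogeneous in $(u,t)$. For $t>0$ it is $C^2$, and*
$$y=Wz\in K^*,\quad z^Ty=\nu t^2,\quad \partial_uz=P,\quad \partial_tz=2t^{-1}PWz,\quad\|\partial_tz\|\le\sqrt\nu .$$

(2) *If $x\in K$ and $s\in K^*$, then $\|r(x,s,0)\|^2\le x^Ts$.*

(3) *For $t,t'\ge0$, one has $\|r(x,s,t)-r(x',s',t')\|\le\|(x-x',s-s')\|+\sqrt\nu\,|t-t'|$.*

(4) *For $t>0$, the second derivative of $z$ in a direction $(\dot u,\dot t)$ has norm at most $9(\|\dot u\|+\sqrt\nu|\dot t|)^2/t$.*

*Proof.* The identities in (1) follow from (2.1), (B1), (B2) and the implicit function theorem. The bound on $\partial_tz$ follows from $\|PW^{1/2}\|\le\frac12$ and $\|W^{1/2}z\|=\sqrt\nu\,t$.

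For $t=0$ we have $z\in K$, $y\in K^*$ and $z^Ty=0$. Hence $\|r\|^2=(z-x)^T(y-s)\le x^Ts$, which is (2).

Applying (2) to the pair $(z(u,t),y(u,t))$ gives $\|z(u,t)-z(u,0)\|\le\sqrt\nu\,t$, so $z$ is continuous at $t=0$. For $t>0$ the derivative of $r$ in $(x,s)$ is $-[\,I-P,\ P\,]$, which has norm at most one. This proves (3).

For (4), differentiate (2.1) twice:
$$(I+W)\ddot z=-2\dot t^2\nabla B-4t\dot t\,\nabla^2B\,\dot z-t^2D^3B[\dot z,\dot z].$$
Put $\ell=\|\dot u\|+\sqrt\nu|\dot t|$. By (1), $t\|\dot z\|_z=\|W^{1/2}\dot z\|\le2\ell$. Also $\|Pe\|_z\le1/(2t)$ for every unit vector $e$. Taking the inner product of the last equation with $Pe$, and using (B1) and (B3), gives
$$|e^T\ddot z|\le t^{-1}\big(\sqrt\nu\,\dot t^2+4|\dot t|\ell+4\ell^2\big)\le9\ell^2/t.\qquad\square$$

From now on we fix $0<\gamma<2/\nu$ and write
$$\kappa=\sqrt{\gamma/2},\qquad\beta=\kappa\sqrt\nu<1,\qquad L=1/(1-\beta).$$
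Let $a$ be a vector of any dimension, standing for the remaining residuals, and let $\zeta=(x,s,a)$. Equation (1.2) reads

$$t=\kappa\,\|(a,r(x,s,t))\|.\tag{2.2}$$

By Lemma 2.1(3), the right-hand side is a contraction of $[0,\infty)$ with factor $\beta$. Thus (2.2) has a unique solution $t(\zeta)$. We define the balanced residual and the natural residual by

$$R(\zeta)=\big(a,r(x,s,t(\zeta))\big),\qquad R_0(\zeta)=\big(a,r(x,s,0)\big).$$

When $a$ is absent, we write $\varphi(x,s)$ for $R$.

**Proposition 2.2.** *For $K=\mathbb R_+$ and $B(z)=-\ln z$,*
$$\varphi(x,s)=\frac{\sqrt{(x-s)^2+2\gamma xs}-x-s}{2-\gamma}.$$
*In particular, $\gamma=1$ gives the FB function.*

*Proof.* If $t=0$, then $(x,s)$ is complementary and both sides vanish. If $t>0$, then $zy=t^2$ says that $\varphi$ is a root of $r\mapsto(x+r)(s+r)-\gamma r^2/2$. This convex quadratic is nonpositive at $r=-x$, and $\varphi>-x$. Hence $\varphi$ is the larger root. $\square$

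Up to a factor, these functions form the family of Kanzow and Kleinmichel [19], and $0<\gamma<2$ is their full parameter range. The next theorem shows that their properties persist on every proper cone.

**Theorem 2.3.**

(1) *$R$ is homogeneous and $L$-Lipschitz, and*
$$\frac{\|R_0\|}{1+\beta}\le\|R\|\le\frac{\|R_0\|}{1-\beta}.$$
*In particular, $\varphi(x,s)=0$ if and only if $x\in K$, $s\in K^*$ and $x^Ts=0$.*

(2) *On $\{R\ne0\}$ the map $R$ is $C^2$, and it is real analytic if $B$ is. There is a matrix $E=E(\zeta)$ with $\|E-I\|\le\beta$ such that*
$$R'(\zeta)(\dot x,\dot s,\dot a)=E^{-1}\big(\dot a,\,-(I-P)\dot x-P\dot s\big).\tag{2.3}$$

(3) *The function $\frac12\|R\|^2$ is differentiable everywhere, and its gradient is Lipschitz with constant $19L^3/\kappa$.*

(4) *The function $\psi=\frac12\|\varphi\|^2$ satisfies $\nabla_x\psi^T\nabla_s\psi>0$ wherever $\psi>0$.*

(5) *Let $R(\zeta^*)=0$, and let $\zeta\to\zeta^*$ with $R(\zeta)\neq0$. If $\nabla B$ is definable in an o-minimal structure, then*
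$$R(\zeta)-R'(\zeta)(\zeta-\zeta^*)=o(\|\zeta-\zeta^*\|).$$
*The remainder is $O(\|\zeta-\zeta^*\|^2)$ in the symmetric case, by which we mean that $K$ is a symmetric cone with the trace inner product and $B=-\ln\det$.*

*Proof.* (1) Homogeneity follows from uniqueness in (2.2). Since $t=\kappa\|R\|$, Lemma 2.1(3) gives
$$\|R-R_0\|\le\beta\|R\|,\qquad\|R(\zeta)-R(\zeta')\|\le\|\zeta-\zeta'\|+\beta\|R(\zeta)-R(\zeta')\|.$$

(2) The implicit function theorem applies to (2.2) because $\beta<1$. Differentiation gives
$$\dot R=\big(\dot a,-(I-P)\dot x-P\dot s\big)+(0,\partial_tz)\,\dot t,\qquad\dot t=\kappa R^T\dot R/\|R\|.$$
This is (2.3) with $E=I-\kappa(0,\partial_tz)R^T/\|R\|$.

(3) Move at unit speed along a line in $\{R\ne0\}$. Then
$$\|\dot R\|\le L,\qquad|\dot t|\le\kappa L,\qquad|\ddot t|\le\kappa\big(\|\ddot R\|+L^2/\|R\|\big).$$
Moreover $\|\dot u\|+\sqrt\nu|\dot t|\le\sqrt2+\beta L\le\sqrt2L$. Lemma 2.1(4) therefore gives $\|\ddot R\|\le18L^2/t+\sqrt\nu|\ddot t|$, and hence $\|R\|\|\ddot R\|\le L^3(18/\kappa+\beta)$. So the Hessian of $\frac12\|R\|^2$ has norm at most
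$$L^2+L^3(18/\kappa+\beta)\le19L^3/\kappa .$$
This proves the Lipschitz estimate on segments that contain no zero of $R$. At a zero $\zeta^*$ the gradient exists and vanishes, and at any $\zeta$ it has norm at most $L^2\|\zeta-\zeta^*\|$. This covers the other segments.

(4) Put $h=E^{-T}\varphi\ne0$. By (2.3), $\nabla_x\psi=-(I-P)h$ and $\nabla_s\psi=-Ph$. The matrix $(I-P)P$ is positive definite.

(5) Euler's identities $R=R'(\zeta)\zeta$ and $z=Pu+t\,\partial_tz$ give
$$R(\zeta)-R'(\zeta)(\zeta-\zeta^*)=E^{-1}(0,Pu^*-x^*),$$
$$Pu^*-x^*=z(u,t)-z(u^*,0)-z'(u,t)(u-u^*,t).$$
Locally Lipschitz definable maps are semismooth [2]. As in [8], we apply this to $(u,t)\mapsto z(u,|t|)$ and find that the last expression is $o(\|(u-u^*,t)\|)$. In the symmetric case $z=\frac12(u+(u^2+4t^2e)^{1/2})$, where $e$ is the Jordan identity. This map is strongly semismooth at $(u^*,0)$ [31], so the expression is $O(\|(u-u^*,t)\|^2)$. Finally, $t\le\kappa L\|\zeta-\zeta^*\|$. $\square$

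For $\gamma=1/\nu$, the constants in (1) are $2-\sqrt2$ and $2+\sqrt2$ on every cone. These are Tseng's constants for the scalar FB function [32]. The definability hypothesis covers the usual barriers of the exponential, power, relative entropy and hyperbolicity cones. For $K=\mathbb R^n_+$ with $n>1$, the function $\varphi$ differs from the componentwise FB function, because all components share one parameter $t$.

## 3 A balanced Newton method

The following assumption is in force for the rest of the paper.

**Assumption 3.1.** The map $g$ is monotone and continuously differentiable on $\mathbb R^n$, and $A$ has full row rank.

If $d=(d_x,d_\lambda,d_s)$ and $H'(w)d=(e_1,e_2)$, then

$$d_x^Td_s=d_x^Tg'(x)d_x-e_1^Td_x-e_2^Td_\lambda\ge-\|d\|\,\|H'(w)d\|.\tag{3.1}$$

Define $\Phi(w)=R(x,s,H(w))$ and $\Phi_0(w)=R_0(x,s,H(w))$. Both vanish exactly on $\mathcal S$. For any $t>0$ put
$$J(w,t)d=\big(H'(w)d,\,-(I-P)d_x-Pd_s\big).$$
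On the orthant, $J$ is the Newton matrix of [22] with the exact Hessian, up to the sign of its last block row. At the balanced value $t=\kappa\|\Phi(w)\|$, formula (2.3) gives

$$\Phi'(w)=E^{-1}J(w,t)\qquad(w\notin\mathcal S).\tag{3.2}$$

**Theorem 3.2.** *The map $\Phi$ is a $C^1$ diffeomorphism from $\mathbb R^N\setminus\mathcal S$ onto an open set.*

*Proof.* If $Jd=0$, then $d_s=-Wd_x$, and (3.1) gives $d_x^TWd_x\le0$. Hence $d_x=d_s=0$, and then $d_\lambda=0$. So $\Phi'(w)$ is nonsingular.

Suppose that $\Phi(w)=\Phi(w')\ne0$. The two points have the same $t$, $H$ and $r$. Therefore $z-z'=x-x'$, $y-y'=s-s'$, and
$$-t^2(z-z')^T\big(\nabla B(z)-\nabla B(z')\big)=(x-x')^T(s-s')=(x-x')^T\big(g(x)-g(x')\big)\ge0 .$$
Strict convexity of $B$ gives $z=z'$, and $w=w'$ follows. $\square$

Thus the Newton direction $d=-\Phi'(w)^{-1}\Phi(w)$ exists at every $w\notin\mathcal S$. Write
$$\mathcal N(w)=w+d=(x^+,\lambda^+,s^+),\qquad\operatorname{gap}(w)=x^Tg(x)-b^T\lambda .$$
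Note that $\operatorname{gap}(w)=x^Ts$ when $H(w)=0$.

**Lemma 3.3.** *The Newton direction is determined by*

$$H(w)+H'(w)d=0,\qquad s^+=-Wx^+.\tag{3.3}$$

*It satisfies $\operatorname{gap}'(w)d\le-\operatorname{gap}(w)$.*

*Proof.* By Euler's identity, the Newton equation is $R'(\zeta)(x^+,s^+,H+H'd)=0$ with $\zeta=(x,s,H(w))$. By (2.3), this is (3.3). Using (3.3),
$$\operatorname{gap}(w)+\operatorname{gap}'(w)d=(x^+)^Ts^+-d_x^Tg'(x)d_x\le0.\qquad\square$$

On the orthant, (3.3) is the linear system of [22] with $\Delta\mu=-2\mu$. The matrix $E$ never has to be formed.

**Algorithm 1.** Given $w_0\in\mathbb R^N$, $\gamma\in(0,2/\nu)$, $\delta,\tau\in(0,1)$, $\theta_0\ge\|\Phi(w_0)\|$ and $G>\max\{0,\operatorname{gap}(w_0)\}$, set $k=0$.

- *Step 1.* Solve the scalar equation (2.2) at $w_k$. If $t=0$, stop.
- *Step 2.* Compute $d_k$ from (3.3).
- *Step 3.* Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ such that
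$$\|\Phi(w_k+\alpha d_k)\|\le(1-\tau\alpha)\theta_k,\qquad\operatorname{gap}(w_k+\alpha d_k)\le G.\tag{3.4}$$
- *Step 4.* Set $w_{k+1}=w_k+\alpha_kd_k$ and $\theta_{k+1}=(1-\tau\alpha_k)\theta_k$. Increase $k$ and return to Step 1.

The iterates satisfy $\|\Phi(w_k)\|\le\theta_k$ and $\operatorname{gap}(w_k)\le G$. By Lemma 3.3, at any $w\notin\mathcal S$ with $\operatorname{gap}(w)\le G$,

$$\|\Phi(w+\alpha d)\|\le(1-\alpha)\|\Phi(w)\|+o(\alpha),\qquad\operatorname{gap}(w+\alpha d)\le(1-\alpha)G+o(\alpha).\tag{3.5}$$

The remainders are uniform on compact subsets of $\mathbb R^N\setminus\mathcal S$. In particular, Step 3 is finite.

## 4 Global convergence

From now on we also assume strict feasibility. The algorithm does not need to know the point in this assumption.

**Assumption 4.1.** There is $w^\circ$ with $H(w^\circ)=0$, $x^\circ\in\operatorname{int}K$ and $s^\circ\in\operatorname{int}K^*$.

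**Theorem 4.2.** *The set $\mathcal S$ is nonempty and compact. From every $w_0$, Algorithm 1 either stops at a solution or generates a bounded sequence whose cluster points all lie in $\mathcal S$.*

*Proof.* The closed set $\Omega=\{w:\|\Phi(w)\|\le\theta_0,\ \operatorname{gap}(w)\le G\}$ contains $\mathcal S$ and the iterates. Write $H(w)=(a_1,a_2)$. Expanding $(x-x^\circ)^T(g(x)-g(x^\circ))\ge0$ gives
$$x^Ts^\circ+s^Tx^\circ\le\operatorname{gap}(w)+\operatorname{gap}(w^\circ)-a_1^Tx^\circ-a_2^T\lambda^\circ .$$
On $\Omega$ the vectors $a_1,a_2,r$ are bounded, so $z^Ts^\circ+y^Tx^\circ$ is bounded above. Since $z\in K$, $y\in K^*$, and $s^\circ,x^\circ$ are interior points, $z$ and $y$ are bounded. Hence so are $x$, $s$ and $A^T\lambda=g(x)-s-a_1$. Thus $\Omega$ is compact.

Suppose that $\|\Phi(w_k)\|\ge\epsilon>0$ for infinitely many $k$. By (3.5), the corresponding step sizes are bounded away from zero. Then $\theta_k\to0$, which contradicts $\|\Phi(w_k)\|\le\theta_k$. $\square$

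## 5 Local convergence

We say that *isolated calmness* holds at $w^*\in\mathcal S$ if

$$\|w-w^*\|\le C\|\Phi_0(w)\|\quad\text{for all }w\text{ near }w^*.\tag{5.1}$$

For convex programs over the orthant, this is equivalent to uniqueness of the multipliers together with the second-order sufficient condition [3]. It requires neither strict complementarity nor strong regularity. By Theorem 2.3(1), $\Phi_0$ may be replaced by $\Phi$ in (5.1).

**Theorem 5.1.** *For every $K$ and $B$, the following are equivalent at $w^*\in\mathcal S$.*

(1) *Isolated calmness holds.*

(2) *$\|\Phi'(w)^{-1}\|$ is bounded over the points $w\notin\mathcal S$ near $w^*$.*

(3) *$\Phi$ is a bi-Lipschitz homeomorphism from a neighborhood of $w^*$ onto a neighborhood of $0$.*

*If they hold, then for each $\gamma_0>0$ the norm $\|J(w,\sqrt\mu)^{-1}\|$ is bounded over all $(w,\mu)$ near $(w^*,0)$ with $\mu>0$ and $\mu\ge\gamma_0\phi_\mu(w)$.*

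*Proof.* Assume (1). We prove the last assertion, which implies (2) by (3.2). If it fails, there are sequences $w\to w^*$, $t\downarrow0$ and unit vectors $d$, whose index we omit, such that
$$\|(H(w),r(x,s,t))\|=O(t),\qquad J(w,t)d\to0 .$$
By Lemma 2.1(3) and (5.1), $\|w-w^*\|=O(t)$.

Put $e=(I-P)d_x+Pd_s$ and $p=P(d_x-d_s)$. Then $e\to0$, $p=d_x-e$ and $-Wp=d_s-e$. By (3.1),
$$0\le p^TWp=-d_x^Td_s+o(1)\le o(1).$$
Let $\ell=\min\{\sqrt t,\ t/\|W^{1/2}p\|\}$. Then $\ell\to0$, $t=o(\ell)$ and $\|\ell p\|_z\le1$. By (B2),
$$\hat x=z+\ell p\in K,\qquad\hat s=W(z-\ell p)\in K^*,\qquad\hat x^T\hat s=\nu t^2-\ell^2p^TWp\le\nu t^2 .$$
The point $\hat w=(\hat x,\lambda+\ell d_\lambda,\hat s)$ satisfies
$$\hat w=w+\ell d+(r-\ell e,\,0,\,r-\ell e)=w^*+\ell d+o(\ell).$$
Hence $H(\hat w)=\ell H'(w^*)d+o(\ell)=o(\ell)$. By Lemma 2.1(2), $\|r(\hat x,\hat s,0)\|\le\sqrt\nu\,t=o(\ell)$. So $\|\Phi_0(\hat w)\|=o(\|\hat w-w^*\|)$, contrary to (5.1).

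Assume (2). Choose an open ball $\mathcal U$ about $w^*$ and a constant $C$ such that $\Phi$ is $C$-Lipschitz on $\mathcal U$ and $\|\Phi'^{-1}\|\le C$ on $\mathcal U\setminus\mathcal S$. The set $\mathcal S$ is null, since it lies in the graph $s=g(x)-A^T\lambda$. By Theorem 3.2 and a change of variables, the volume of $\{w\in\mathcal U:\|\Phi(w)\|\le\epsilon\}$ is at most that of a ball of radius $C\epsilon$. If $\mathcal U$ contains $k$ distinct solutions, then for small $\epsilon$ this set contains $k$ disjoint balls of radius $\epsilon/C$. Hence $k\le C^{2N}$, and $w^*$ is isolated.

Take a closed ball about $w^*$ in $\mathcal U$ that contains no other solution. For $w$ close to $w^*$, let $w'$ minimize $\|\Phi(\cdot)\|+\|\cdot-w\|/(2C)$ over this ball. Then $\|w'-w\|\le2C\|\Phi(w)\|$, so $w'$ is an interior point. If $w'\ne w^*$, the Newton direction at $w'$ decreases the first term at rate $\|\Phi(w')\|$ and increases the second at no more than half that rate. This contradicts minimality. Thus $w'=w^*$, which gives (1).

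Under (1) and (2), $\Phi$ is continuous and injective near $w^*$. By invariance of domain, it is a homeomorphism onto a neighborhood of $0$. Its inverse has a bounded derivative off $0$, so it is Lipschitz on a ball. This gives (3). Finally, (3) clearly implies (1). $\square$

The last assertion concerns the matrices of [22] themselves. For monotone problems and $\rho=1$, their inverses stay bounded near an isolated calm solution as long as $\mu\ge\gamma_0\phi_\mu$. The local analysis in [22] assumes strict complementarity.

**Example 5.2.** Minimize $\frac12(x_1+x_2)^2$ over $x\ge0$. Here $\Phi_0$ is homogeneous and vanishes only at $0$, so (5.1) holds. All points with $x\ge0$, $x_1+x_2=\epsilon$ and $s=0$ are complementary and have the same value of $H$. Hence no map $(H(w),C(x,s))$ in which $C$ vanishes on complementary pairs is injective near $0$, or off the solution set. It is therefore essential that $\phi_\mu$ in (1.2) includes $H$. The lower bound on $\mu$ is also needed, because $J(w,t)$ tends to a singular matrix as $t\downarrow0$ at $x=(\epsilon,\epsilon)$, $s=0$.

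**Theorem 5.3.** *Suppose that isolated calmness holds at $w^*$, that $\nabla B$ is definable, and that Algorithm 1 does not stop. Then $\alpha_k=1$ for all large $k$, and $w_k\to w^*$ Q-superlinearly. The convergence is Q-quadratic in the symmetric case if $g'$ is locally Lipschitz.*

*Proof.* The $(x,\lambda)$-parts of the solutions form the solution set of a monotone variational inequality, which is convex [12, Theorem 2.3.5]. Since $s$ depends continuously on $(x,\lambda)$ and $w^*$ is isolated, $\mathcal S=\{w^*\}$. So $w_k\to w^*$ by Theorem 4.2.

Theorem 2.3(5) and the chain rule give $\Phi(w)-\Phi'(w)(w-w^*)=o(\|w-w^*\|)$. By Theorem 5.1, $\mathcal N(w)-w^*=o(\|w-w^*\|)$. Under the additional hypotheses, both remainders are $O(\|w-w^*\|^2)$. Consequently $\|\Phi(\mathcal N(w_k))\|=o(\|\Phi(w_k)\|)$ and $\operatorname{gap}(\mathcal N(w_k))\to0$, so (3.4) eventually accepts $\alpha=1$. $\square$

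## 6 Convergence to a vertex

In this section $K=\mathbb R^n_+$, $B(z)=-\sum_j\ln z_j$ and $g(x)=Mx+c$, where $M$ is positive semidefinite but not necessarily symmetric. No regularity is assumed beyond Assumptions 3.1 and 4.1. Products and quotients of vectors are componentwise. Thus $zy=t^2\mathbf 1$ and $W=\operatorname{diag}(y/z)$, and we put $v=z+y$.

Let $\mathcal D=\ker H'$, and let the columns of $Q$ be an orthonormal basis of $\ker A$. By (3.1), the quadratic form $d_x^Td_s$ is positive semidefinite on $\mathcal D$. Hence

$$d,d'\in\mathcal D,\quad(d'_x)^Td'_s=0\quad\Longrightarrow\quad(d'_x)^Td_s+(d'_s)^Td_x=0.\tag{6.1}$$

Any two solutions $\bar w,\bar w'$ satisfy $\bar x^T\bar s'=0$ by monotonicity, so $\mathcal S$ is a polytope. For $\bar w\in\mathcal S$, define its support $\mathcal I=\{j:\bar x_j+\bar s_j>0\}$ and
$$\mathcal L=\{d\in\mathcal D:\ d_{xj}=0\text{ if }\bar x_j=0,\ \ d_{sj}=0\text{ if }\bar s_j=0\}.$$
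The solutions with support in $\mathcal I$ form the smallest face of $\mathcal S$ containing $\bar w$, and $\bar w+\mathcal L$ is its affine hull. The *center* of this face is the unique maximizer of $\prod_{j\in\mathcal I}(x_j+s_j)$ on it. A vertex is its own center.

For $d\in\mathbb R^N$ and $\eta\in\mathbb R^{\mathcal I}$, put
$$\Lambda d=\Big(\frac{d_{xj}-d_{sj}}{\bar x_j-\bar s_j}\Big)_{j\in\mathcal I},\qquad\bar T\eta=\operatorname*{argmin}_{d\in\mathcal L}\|\Lambda d-\eta\| .$$
The map $\Lambda$ is injective on $\mathcal L$, so $\Pi=\bar T\Lambda$ is a linear projector onto $\mathcal L$. The point $\bar w$ is the center of its face if and only if $\bar T\mathbf 1=0$.

For $\eta\in\mathbb R^n$, let $T\eta$ be the unique $d\in\mathcal D$ with $d_x/z+d_s/y=\eta$. The operator $T$ depends on $(z,y)$. The next lemma is in the spirit of the uniform bounds on scaled projections (see [29]).

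**Lemma 6.1.** *There is $C$, depending only on $M$ and $A$, such that for all $z,y>0$ with $zy=t^2\mathbf 1$, the vector $d=T\eta$ satisfies*
$$\|d\|\le C\sum_jv_j|\eta_j|,\qquad\frac{|d_{xi}|}{z_i}+\frac{|d_{si}|}{y_i}\le Cv_i\sum_j\frac{|\eta_j|}{v_j}\quad(i=1,\dots,n).$$

*Proof.* By linearity we may take $\eta$ to be the $j$th coordinate vector. Put $p=d_x/z$ and $q=d_s/y$. Then $p+q=\eta$ and $p^Tq\ge0$, so $\|p\|,\|q\|\le1$. This gives the second bound for $i=j$, and also $|d_{xj}|+|d_{sj}|\le v_j$.

Consider the polyhedral cone of all $d'\in\mathcal D$ such that, for $i\ne j$, each of $d'_{xi},d'_{si}$ is zero or has the sign of the corresponding component of $d$. Only finitely many such cones occur. By Hoffman's bound [18], the cone contains a point $d'$ with $d'_{xj}=d'_{sj}=0$ and $\|d-d'\|\le Cv_j$.

For $i\ne j$ we have $d_{si}=-(y_i/z_i)d_{xi}$. Hence $(d'_x)^Td'_s\le0$, so this product is zero, and (6.1) gives
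$$\sum_{i\ne j}\big(d'_{xi}d_{si}+d'_{si}d_{xi}\big)=0 .$$
Each product in this sum is negative unless its primed factor vanishes. Thus $d'=0$, which proves the first bound.

For $i\ne j$, we have $v_i|p_i|=|d_{xi}|+|d_{si}|$, so $|p_i|\le Cv_j/v_i$. Solving the equations for $d$ shows that $p_i$ is the $(i,j)$ entry of
$$W^{1/2}Q\big(Q^T(M+W)Q\big)^{-1}Q^TW^{1/2}.$$
Replacing $M$ by $M^T$ transposes this matrix. The estimate just proved, applied to $M^T$, therefore gives $|q_i|=|p_i|\le Cv_i/v_j$. $\square$

By (3.3), we may define $\xi=x^+/z=-s^+/y$ for $w\notin\mathcal S$. We now describe the Newton map near an arbitrary solution.

**Lemma 6.2.** *Fix $\bar w\in\mathcal S$ and put $\epsilon(w)=\operatorname{dist}(w,\bar w+\mathcal L)$. As $w\to\bar w$ with $w\notin\mathcal S$:*

(1) *$\xi_j=O(v_j)$ for all $j$, and $\epsilon(\mathcal N(w))=O(\epsilon(w)^2)$;*

(2) *$\mathcal N(w)\to\bar w-\bar T\mathbf 1$;*

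(3) *if $\bar w$ is the center of its face, then $\mathcal N'(w)\to2\Pi$.*

*Proof.* Write $\epsilon=\epsilon(w)$. The points of $\bar w+\mathcal L$ near $\bar w$ are solutions. Hence $t=O(\epsilon)$, and $v_j=O(\epsilon)$ for $j\notin\mathcal I$. Also $z\to\bar x$ and $y\to\bar s$. Using $z_jy_j=t^2$, we obtain $z_jv_j=O(\epsilon^2)$ if $\bar x_j=0$, and $y_jv_j=O(\epsilon^2)$ if $\bar s_j=0$.

Let $\eta$ be bounded and supported on $\mathcal I$, and let $d=T\eta$. By Lemma 6.1, $d$ is bounded, $d_{xj}=O(z_jv_j)$ and $d_{sj}=O(y_jv_j)$. Therefore $\operatorname{dist}(d,\mathcal L)=O(\epsilon^2)$. For $d'\in\mathcal L$, dividing (6.1) by $t^2$ gives
$$\sum_{\bar x_j>0}\frac{d'_{xj}}{z_j}\Big(\eta_j-\frac{d_{xj}}{z_j}\Big)+\sum_{\bar s_j>0}\frac{d'_{sj}}{y_j}\Big(\eta_j-\frac{d_{sj}}{y_j}\Big)=0 .$$
For fixed $\eta$, every cluster point $\bar d$ of $d$ thus lies in $\mathcal L$ and satisfies $(\Lambda d')^T(\eta-\Lambda\bar d)=0$ for all $d'\in\mathcal L$. So $T\to\bar T$ on $\mathbb R^{\mathcal I}$.

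Now $\mathcal N(w)-\bar w=-T(\bar x/z+\bar s/y)$. The argument of $T$ is supported on $\mathcal I$ and tends to $\mathbf 1$ there. This proves (2), the second claim of (1), and the first claim for $j\notin\mathcal I$. For $j\in\mathcal I$, the first claim follows from $\xi_j=(x_j^+-s_j^+)/v_j$.

For (3), note that $\ln(y_j/z_j)=-2\operatorname{arsinh}(u_j/(2t))$. Differentiating (3.3) in a fixed direction $h$ gives

$$\mathcal N'(w)h=2T(\xi\dot u/v)-2(\dot t/t)\,T(\xi u/v),\tag{6.2}$$

where $\dot u=h_x-h_s$ and $\dot t=O(1)$. The components of $\xi\dot u/v$ outside $\mathcal I$ are bounded, so they contribute $O(\epsilon)$ by Lemma 6.1. The components in $\mathcal I$ tend to $\Lambda h$, because $\mathcal N(w)\to\bar w$. Hence the first term of (6.2) tends to $2\Pi h$. It remains to show that $T(\xi u/v)=O(t^2)$.

Since $\Phi_0$ is piecewise affine, $\operatorname{dist}(w,\mathcal S)\le C\|\Phi_0(w)\|$ whenever $\|\Phi_0(w)\|$ is small [27]. Choose $\hat w\in\mathcal S$ with $\|w-\hat w\|=O(t)$, and let $\mathcal B=\{j:\hat s_j=0\}$. For $j\in\mathcal B$ we have $y_j=O(t)$, so $y_jv_j=t^2+y_j^2=O(t^2)$. Consequently
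$$v_j/z_j=O(1),\qquad s_j^+=-y_j\xi_j=O(t^2).$$
For $j\notin\mathcal B$ we have $\hat x_j=0$, and in the same way $v_j/y_j=O(1)$ and $x_j^+=O(t^2)$.

Let $d$ be the element of $\mathcal D$ of least norm with $d_{sj}=s_j^+$ for $j\in\mathcal B$ and $d_{xj}=x_j^+$ for $j\notin\mathcal B$. These equations are solved by $\mathcal N(w)-\hat w$, and there are finitely many sets $\mathcal B$. So $d$ exists and $d=O(t^2)$. The vector $\eta=\xi u/v+d_x/z+d_s/y$ satisfies
$$v_j\eta_j=2s_j^++d_{xj}\frac{v_j}{z_j}\quad(j\in\mathcal B),\qquad v_j\eta_j=2x_j^++d_{sj}\frac{v_j}{y_j}\quad(j\notin\mathcal B).$$
All these quantities are $O(t^2)$. By Lemma 6.1, $T(\xi u/v)=T\eta-d=O(t^2)$. $\square$

Near the center of a face, the Newton map thus squares the distance to the face and doubles displacements along it. We can now identify the limit of the algorithm.

**Theorem 6.3.** *From every $w_0$, Algorithm 1 either stops at a solution or converges Q-quadratically to the center of a face of $\mathcal S$, with $\alpha_k=1$ for all large $k$.*

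*Proof.* Suppose that the algorithm does not stop.

*The step sizes are bounded below.* The gap is convex and $\operatorname{gap}(\mathcal N(w))\le0$, so the second test in (3.4) always holds. Let $\alpha(1+\|\xi\|)\le\frac12$, and put
$$\tilde z=(1-\alpha)z+\alpha x^+,\qquad\tilde y=(1-\alpha)y+\alpha s^+,\qquad\tilde t=(1-\alpha)t .$$
Then $\tilde z,\tilde y>0$ and $\tilde t^2-\tilde z_j\tilde y_j=\alpha^2t^2\xi_j^2$. The number $\tilde z_j$ is the value of the scalar function $z$ at $(\tilde z_j-\tilde y_j,\sqrt{\tilde z_j\tilde y_j})$. Lemma 2.1(3) with $\nu=1$ therefore gives
$$|z_j(\tilde z-\tilde y,\tilde t)-\tilde z_j|\le\tilde t-\sqrt{\tilde z_j\tilde y_j}\le2\alpha^2t\xi_j^2 .$$
At $w+\alpha d$, the vector $u$ equals $\tilde z-\tilde y$, the vector $H$ equals $(1-\alpha)H(w)$, and $\tilde z-(x+\alpha d_x)=(1-\alpha)r$. So $\tilde t$ satisfies (2.2) at this point up to an error of at most $2\kappa\alpha^2t\|\xi\|^2$. By the contraction property,
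$$\|\Phi(w+\alpha d)\|\le\big(1-\alpha+2L\kappa\alpha^2\|\xi\|^2\big)\|\Phi(w)\| .$$
By Theorem 4.2 and Lemma 6.2(1), $\xi$ is bounded along the iterates. Hence $\inf_k\alpha_k>0$.

*The iterates converge to a center.* Let $(\bar w,\bar w')$ be a cluster point of the pairs $(w_k,w_{k+1})$. By Lemma 6.2(2), $\bar w'=\bar w-\alpha\bar T\mathbf 1$ for some $\alpha>0$. So the support of $\bar w'$ lies in that of $\bar w$, and on the latter
$$\bar x'_j+\bar s'_j=(\bar x_j+\bar s_j)(1-\alpha\pi_j),\qquad\pi=\Lambda\bar T\mathbf 1 .$$
Since $\pi$ is an orthogonal projection of $\mathbf 1$, we have $\mathbf 1^T\pi=\|\pi\|^2$. The factors $1-\alpha\pi_j$ are nonnegative, so their product is at most $\exp(-\alpha\|\pi\|^2)$.

Choose $\mathcal I$ maximal among the supports of cluster points of $\{w_k\}$. Let $w^c$ be the center of the corresponding face, and put $V(w)=\prod_{j\in\mathcal I}(x_j+s_j)$. A cluster point with $V>0$ has support exactly $\mathcal I$. For every pair as above it follows that

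$$V(\bar w')>0\quad\Longrightarrow\quad V(\bar w')<V(\bar w)\ \text{ or }\ \bar w=\bar w'=w^c.\tag{6.3}$$

Applying (6.3) to a pair with $V(\bar w')=\limsup V(w_k)>0$ shows that this upper limit is $V(w^c)$. If the lower limit were smaller, $V(w_k)$ would cross some level $V_0\in(0,V(w^c))$ upward infinitely often. This would give a pair with $V(\bar w)\le V_0\le V(\bar w')$, contrary to (6.3). Hence $V(w_k)\to V(w^c)$, and so $w_k\to w^c$.

*Unit steps are accepted.* Apply Lemma 6.2 at $w^c$ and write $\epsilon_k=\epsilon(w_k)$. For large $k$,
$$\epsilon_{k+1}\le(1-\alpha_k)\epsilon_k+C\alpha_k\epsilon_k^2\le(1-\tau\alpha_k)\epsilon_k ,$$
so $\epsilon_k=O(\theta_k)$. Since $\mathcal N(w_k)\to w^c$, we get $\|\Phi(\mathcal N(w_k))\|=O(\epsilon_k^2)=o(\theta_k)$. Thus eventually $\alpha_k=1$ and $\epsilon_{k+1}=O(\epsilon_k^2)$. If $w^c$ is a vertex, the proof is complete.

*The rate at other centers.* Otherwise $\mathcal S$ has two vertices. Their supports are incomparable, so $n\ge2$, and $\mathcal S$ lies in the affine space $\{H=0\}$ of codimension at least two. Use the norm $|h|=\max\{\|\Pi h\|,\|h-\Pi h\|\}$, and set $\mathcal N(w^c)=w^c$. By Lemma 6.2(2) and (3), there is an open ball $\mathcal U$ about $w^c$ such that $\mathcal N-2\Pi$ is $\frac12$-Lipschitz in this norm on $(\mathcal U\setminus\mathcal S)\cup\{w^c\}$. Here the codimension allows any segment to be perturbed off $\mathcal S$.

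The difference $h_k$ of two orbits of $\mathcal N$ that stay in this set satisfies

$$\|\Pi h_k\|\le\|h_k-\Pi h_k\|\quad\text{for all }k.\tag{6.4}$$

Indeed, if (6.4) fails at $k$, then $\|\Pi h_{k+1}\|\ge\frac32|h_k|$ and $\|h_{k+1}-\Pi h_{k+1}\|\le\frac12|h_k|$. It then fails at all later indices, and $|h_k|\to\infty$, which is impossible.

Comparing the tail of $\{w_k\}$ with the constant orbit $w^c$, we obtain $\|w_k-w^c\|=O(\epsilon_k)$ from (6.4). Since $\epsilon_k\le\|w_k-w^c\|$, the convergence is Q-quadratic. $\square$

The last theorem shows that centers other than vertices are exceptional. Its proof follows the stable-manifold argument used for saddle avoidance in [20]. Additional work is needed because $\mathcal N$ is undefined on $\mathcal S$ and is not a local diffeomorphism.

**Theorem 6.4.** *Suppose that $1$ is not an eigenvalue of $Q^TMQ$. Then, for every $w_0$ outside a Lebesgue null set, Algorithm 1 stops at or converges Q-quadratically to a vertex of $\mathcal S$.*

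The hypothesis holds for every linear program, since then $M=0$. In general it holds after multiplying $g$ by any positive number outside a finite set.

*Proof.* We may assume that $\mathcal S$ is not a single point. For $\sigma\in\mathbb R^n$, let $\omega(\sigma)$ be the unique solution of
$$H(w)=0,\qquad s_j=-\exp\big(-2\operatorname{arsinh}(\sigma_j/2)\big)\,x_j\quad(j=1,\dots,n).$$
The map $\omega$ is analytic, and $\mathcal N(w)=\omega(u/t)$ is analytic off $\mathcal S$. Let $\mathcal J$ be the set of indices $j$ for which the $x_j$-component of $\omega$ is not identically zero. Then $\omega$ depends only on $\sigma_{\mathcal J}$, and it takes values in
$$\mathcal A=\{w:\ H(w)=0,\ \ x_j=s_j=0\text{ for }j\notin\mathcal J\}.$$

On the dense open set where $x_j\ne0$ for all $j\in\mathcal J$, the ratios $s_j/x_j$ recover $\sigma_{\mathcal J}$ smoothly. So $\omega$ has rank $|\mathcal J|$ there, and $\dim\mathcal A\ge|\mathcal J|$. By the eigenvalue hypothesis, no nonzero $d\in\mathcal D$ has $d_x=d_s$. Hence $u_{\mathcal J}$ is injective on $\mathcal A$, and it is a system of affine coordinates there.

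By Lemma 6.2(2), every vertex is a limit of values of $\mathcal N$, so $\mathcal S\subset\mathcal A$. Two vertices have incomparable supports, so $|\mathcal J|\ge2$. Since $\mathcal S$ is compact and convex, both $\mathcal A\setminus\mathcal S$ and $\mathbb R^N\setminus\mathcal S$ are connected. The set $\mathcal S$ is null in $\mathcal A$, because the polynomial $x^Ts$ vanishes on $\mathcal S$ and is negative at some value of $\omega$.

An analytic map on a connected open set that is a submersion at one point is a submersion almost everywhere. Preimages of null sets under it are then null. We check that this applies to every step of the algorithm.

For $\alpha<1$, the derivative of $w\mapsto(1-\alpha)w+\alpha\mathcal N(w)$ tends to $(1-\alpha)I$ at a vertex, by Lemma 6.2(3). So this map is somewhere a submersion, both from $\mathbb R^N\setminus\mathcal S$ to $\mathbb R^N$ and from $\mathcal A\setminus\mathcal S$ to $\mathcal A$.

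For $\alpha=1$, use the coordinates $u=u_{\mathcal J}$ on $\mathcal A$. The map $u\mapsto u/t(u)$ has Jacobian determinant
$$t^{-|\mathcal J|}\big(1-u^T\nabla t/t\big).$$
Suppose that this vanishes on all of $\mathcal A\setminus\mathcal S$. Take a ray from the origin through a nonzero point of $\mathcal S$, and let $\bar u$ be its last point in $\mathcal S$. Then $t(\varrho\bar u)/\varrho$ is a positive constant for $\varrho>1$, which contradicts continuity and $t(\bar u)=0$. Hence $u\mapsto u/t(u)$ is somewhere a local diffeomorphism. Composing with $\omega$, we see that $\mathcal N:\mathcal A\setminus\mathcal S\to\mathcal A$ is somewhere a submersion. So is $\mathcal N:\mathbb R^N\setminus\mathcal S\to\mathcal A$.

For each center $w^c$ that is not a vertex, let $\Gamma(w^c)$ be the Borel set of points of $\mathcal A$ whose orbit under $\mathcal N$ stays in $\mathcal U\setminus\mathcal S$, with $\mathcal U$ as in the preceding proof. By (6.4), it meets each translate of the nonzero subspace $\mathcal L$ in at most one point. By Fubini's theorem, it is null in $\mathcal A$.

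By Theorem 6.3, a run that does not converge to a vertex either reaches $\mathcal S$ or, after at least one unit step, reaches one of the finitely many sets $\Gamma(w^c)$. We regard the iterates as points of $\mathbb R^N$ before the first unit step and as points of $\mathcal A$ afterwards. For each finite sequence of step sizes from $\{1,\delta,\delta^2,\dots\}$, the starting points that it carries into one of these sets form a null set. There are only countably many such sequences. $\square$

For a linear program, $\mathcal S$ is the product of the primal and dual optimal faces. The limit in Theorem 6.4 is then a pair of primal and dual optimal vertices.

**Example 6.5.** Minimize $0$ subject to $x_1+x_2=1$, $x\ge0$. System (3.3) gives $x_j^+=z_j^2/(z_1^2+z_2^2)$. Near the optimal segment, the Newton step therefore approximately squares the ratio $x_1/x_2$. This is the reweighted least-norm iteration FOCUSS, whose attraction to sparse solutions was shown by Gorodnitsky and Rao [15]. Lemma 6.2(2) says that $\mathcal N$ reduces to that iteration on every face. A starting point that is symmetric in the two indices stays symmetric and leads to $x=(\frac12,\frac12)$. So the exceptional set in Theorem 6.4 can be nonempty.

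## 7 Conclusion

Solving the balance equation of the relaxation method exactly removes the barrier parameter and gives a Fischer–Burmeister function on every proper cone. For monotone problems, the resulting map is a diffeomorphism off the solution set, and isolated calmness is the exact condition for it to be bi-Lipschitz at a solution. On every strictly feasible linear program, its damped Newton method converges Q-quadratically to an optimal vertex from almost every starting point, with one linear system per iteration.

The convergence results need monotonicity and linear equality constraints, so they do not cover the nonconvex programs treated in [22]. They assume that (2.2) is solved exactly, and they give no bound on the number of iterations before fast convergence begins. We have not tested the method numerically.
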